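\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\clingodl}{\textit{clingo}\textnormal{[\textsc{dl}]}}
\newcommand{\HTC}{\ensuremath{\mathrm{HT}_{\!c}}}
\newcommand{\HTB}{\ensuremath{\mathrm{HT}_{\!b}}}
\newcommand{\Pa}{\mathcal{P}}
\newcommand{\Da}{\mathcal{D}}
\newcommand{\Ea}{\mathcal{E}}
\newcommand{\Xv}{\mathcal{X}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\true}{\mathbf{t}}
\newcommand{\tuple}[1]{\langle #1\rangle}
\newcommand{\dom}[1]{\mathit{dom}(#1)}
\newcommand{\vars}[1]{\mathit{vars}(#1)}
\newcommand{\df}[1]{\mathit{def}(#1)}
\newcommand{\ext}[1]{\mathit{ext}_{\Ea}(#1)}
\newcommand{\comp}[1]{\overline{#1}}

\title{A Short Proof of the Bound-Founded Characterization of\\
Answer Set Programming with Difference Constraints}
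\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \clingodl-stable models of a logic program with difference constraints
result from two successive minimizations, first of the set of defined variables
and then of their values. Cabalar, Fandinno, R\"uhling, Schaub, Schellhorn, and
Wanko state that a single minimization in the Bound-founded Logic of
Here-and-There yields the same models, the external atoms being the constraints
in rule bodies. We give a short, self-contained proof. Both semantics are read
off one reduct, and they agree because a model of this reduct remains a model
when restricted to the domain of another. The proof covers infinite programs and
any set of external atoms that contains the constraints in rule bodies, provided
that both semantics use this same set.
\end{abstract}

\section{Introduction}\label{sec:introduction}

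The system \clingodl~\cite{janhunen17} extends Answer Set Programming (ASP) with
difference constraints $x-y\leq k$. Since a satisfiable set of such constraints
usually has infinitely many solutions, the system reports only canonical ones.
Building on~\cite{hybrid23}, Cabalar et al.~\cite{source} define these in two
stages. The first takes the stable models in the Logic of Here-and-There with
Constraints (\HTC;~\cite{htc16}), which minimizes the set of defined variables.
The second minimizes values among the non-negative stable models that define the
same variables and satisfy the same external atoms, namely, the same constraints
from rule bodies. Their main result~\cite[Theorem~2]{source} merges both stages
into the formation of equilibrium models in a many-sorted version of the
Bound-founded Logic of Here-and-There (\HTB;~\cite{htlb19}).

In this paper, we derive this result directly from the definitions. The
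difficulty is that the two semantics test a candidate against different
competitors. In \HTB, a competitor may drop variables and lower values at the
same time, and it need not be stable. In the two-stage definition, it either only
drops variables, or it only lowers values and must itself be stable. We place all
competitors among the models of one negation-free program, a reduct, and observe
that these models can be restricted to each other's domains. Hence, passing the
first stage just means having the least domain. A competitor of such a candidate
cannot drop any variable, and so it passes the first stage as well. The argument
needs no fixpoint construction, splitting, shortest paths, or finiteness
assumption.

The preliminary report~\cite{source} states the theorem without proof, and we know
of no other written proof with which to compare ours. The report does explain two
ingredients that we use: its disjunctive axioms fix the truth of external atoms,
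and valuations compared in the second stage satisfy the same rule bodies. Our
tools are adapted from classical ones. The reduct combines that of Gelfond and
Lifschitz~\cite{gl88} with the evaluation of constraint atoms in the constraint
reduct of~\cite{gos09}. Describing here-and-there models by reducts goes back
to~\cite{lpv01,turner03}, and a reduct for bound-founded theories appears
in~\cite{htlb19}. The restriction argument is a version for partial valuations of
the model intersection property of Horn clauses~\cite{vek76}. We assume no result
from any of these works.

Sections~\ref{sec:logics} and~\ref{sec:programs} collect the definitions.
Section~\ref{sec:reduct} introduces the reduct and proves two lemmas about it.
Section~\ref{sec:main} derives the theorem and explains why the set of external
atoms, which is left unspecified in the wording of~\cite[Theorem~2]{source},
cannot be arbitrary. Section~\ref{sec:conclusion} concludes.

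\section{The logics \HTC\ and \HTB}\label{sec:logics}

We need both logics only for the signatures $\Sigma_c$ and $\Sigma_b$ used
in~\cite{source} for difference constraints, and present them in this form.

Let $\Pa$ and $\Xv$ be disjoint sets of propositional and integer variables. A
\emph{valuation} $v$ is a partial function from $\Pa\cup\Xv$ to $\{\true\}\cup\Z$,
viewed as a set of pairs, with domain $\dom{v}$. It is \emph{sorted} if it maps
propositional variables only to $\true$ and integer variables only to integers,
and \emph{non-negative} if, moreover, none of these integers is negative. We write
$\Nn$ for the set of non-negative (and thus sorted) valuations. For sorted $h$ and
$t$, let
\[
  h\sqsubseteq t \quad\text{iff}\quad
  \dom{h}\subseteq\dom{t}\ \text{ and }\ h(x)\leq t(x)\text{ for all }x\in\dom{h}\cap\Xv .
\]
This spells out the inclusion of downward closures,
${h\!\downarrow}\subseteq{t\!\downarrow}$, of~\cite{source}. It is a partial order
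on sorted valuations, and $h\subseteq t$ implies $h\sqsubseteq t$.

For $p\in\Pa$, $x,y\in\Xv$, $z\in\Pa\cup\Xv$, and $k\in\Z$, a valuation $v$
satisfies the atom
\begin{enumerate}
  \item $p$ (short for $p=\true$) iff $v(p)=\true$,
  \item $x-y\leq k$ iff $v(x),v(y)\in\Z$ and $v(x)-v(y)\leq k$,
  \item $x\geq 0$ iff $v(x)\in\Z$ and $v(x)\geq 0$,
  \item $x:\Z$ iff $v(x)\in\Z$, and
  \item $\df{z}$ iff $z\in\dom{v}$.
\end{enumerate}
Atoms of the first two kinds are called \emph{p-atoms} and \emph{dc-atoms}, and
$\Da$ is the set of dc-atoms. Note that a sorted valuation $v$ satisfies $p$ iff
$p\in\dom{v}$. The \emph{complement} $\comp{d}$ of a dc-atom $d=(x-y\leq k)$ is
$y-x\leq -k-1$. With $\vars{a}$ denoting the set of variables in atom $a$, the
following two properties are immediate.
\begin{itemize}
  \item[(L)] If $v$ satisfies an atom $a$, then $\vars{a}\subseteq\dom{v}$, and
        every valuation that agrees with $v$ on $\vars{a}$ satisfies $a$.
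  \item[(C)] For $d\in\Da$, a sorted valuation $v$ satisfies exactly one of $d$
        and $\comp{d}$ if $\vars{d}\subseteq\dom{v}$, and neither of them
        otherwise.
\end{itemize}

An \emph{interpretation} in \HTC\ is a pair $\tuple{h,t}$ of valuations with
$h\subseteq t$. In \HTB, it is a pair of sorted valuations with $h\sqsubseteq t$.
Formulas are built from atoms and $\bot$ with $\wedge$, $\vee$, and $\to$, and
$\neg\varphi$ abbreviates $\varphi\to\bot$. Both logics use the same satisfaction
clauses: $\bot$ is never satisfied, $\wedge$ and $\vee$ are read as usual, and
\begin{enumerate}
  \item $\tuple{h,t}\models a$ iff both $h$ and $t$ satisfy the atom $a$,%
        \footnote{For \HTC, one usually asks only that $h$ satisfy
        $a$~\cite{strong25}. By (L), this is the same when $h\subseteq t$.}
  \item $\tuple{h,t}\models\varphi\to\psi$ iff, for both $w\in\{h,t\}$,
        $\tuple{w,t}\models\varphi$ implies $\tuple{w,t}\models\psi$.
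\end{enumerate}
We write $t\models\varphi$ for $\tuple{t,t}\models\varphi$, which is classical
satisfaction. For an atom $a$, the two clauses give
\begin{equation}\label{eq:neg}
  \tuple{h,t}\models\neg a\ \text{ iff }\ t\not\models a,
  \qquad\text{and hence}\qquad
  \tuple{h,t}\models\neg\neg a\ \text{ iff }\ t\models a .
\end{equation}

In either logic, $t$ is a stable model of a set $\Gamma$ of formulas if
$\tuple{t,t}$ is an interpretation satisfying $\Gamma$ and no interpretation
$\tuple{h,t}$ with $h\neq t$ satisfies $\Gamma$. We speak of
\emph{$\Sigma_c$-stable models} in \HTC\ and of \emph{$\Sigma_b$-stable models} in
\HTB.

\section{Programs with difference constraints and their translations}\label{sec:programs}

\paragraph{Syntax.}
A \emph{literal} has the form $a$, $\neg a$, or $\neg\neg a$ with
$a\in\Pa\cup\Da$. A \emph{program} $P$ is a possibly infinite set of rules
$a\gets b_1,\dots,b_n$, where $n\geq0$, the head $a$ belongs to
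$\Pa\cup\Da\cup\{\bot\}$, and the body consists of literals. We identify such a
rule with the formula $b_1\wedge\dots\wedge b_n\to a$, an empty body being true,
and thus leave the translation $\tau$ of~\cite{source} implicit. The set of atoms
in the bodies of $P$ is $B(P)$.

\paragraph{Semantics.}
Relative to a set $\Ea\subseteq\Da$ of \emph{external} atoms, the translations of
$P$ into \HTC\ and \HTB\ given in~\cite{source} are
\[
  \tau_c(P,\Ea)=P\cup\delta\cup\sigma_c(\Ea)
  \qquad\text{and}\qquad
  \tau_b(P,\Ea)=P\cup\gamma\cup\sigma_b(\Ea),
\]
where we suppress the fixed parameters $\Pa$ and $\Xv$, and
\begin{align*}
  \delta        &=\{\df{p}\to p\mid p\in\Pa\}\cup\{\df{x}\to x:\Z\mid x\in\Xv\},\\
  \sigma_c(\Ea) &=\{\df{x}\mid x\in\vars{d},\ d\in\Ea\},\\
  \gamma        &=\{x:\Z\to x\geq0\mid x\in\Xv\},\\
  \sigma_b(\Ea) &=\{d\vee\comp{d}\mid d\in\Ea\}.
\end{align*}
An \HTC-interpretation $\tuple{h,t}$ satisfies $\delta$ iff $h$ and $t$ are sorted,
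and an \HTB-interpretation $\tuple{h,t}$ satisfies $\gamma$ iff $h,t\in\Nn$. The
\emph{stable models of $P$ wrt $\Ea$} are the $\Sigma_c$-stable models of
$\tau_c(P,\Ea)$. They are sorted because of $\delta$.

\paragraph{Semantics of \clingodl.}
Let $\ext{v}=\{d\in\Ea\mid v\models d\}$ and, for sorted $v$ and $t$, let
\[
  v\leq_\Ea t\quad\text{iff}\quad
  \dom{v}=\dom{t},\quad \ext{v}=\ext{t},\quad\text{and}\quad v\sqsubseteq t .
\]
A \emph{\clingodl-stable model of $P$ wrt $\Ea$} is a $\leq_\Ea$-minimal element of
the set of non-negative stable models of $P$ wrt $\Ea$. The \emph{\clingodl-stable
models of $P$}, as defined in~\cite{source}, are those wrt $\Ea=B(P)\cap\Da$.

For illustration, we borrow from~\cite{source} the program
\begin{equation}\label{eq:example}
  x-y\leq-1 \qquad\qquad p\gets x-y\leq-2
\end{equation}
over the variables $p$, $x$, and $y$. Its \clingodl-stable models are
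$t_1=\{(x,0),(y,1)\}$ and $t_2=\{(p,\true),(x,0),(y,2)\}$.

\section{A common reduct for both translations}\label{sec:reduct}

Throughout this section, we fix a program $P$ and a set $\Ea$ with
$B(P)\cap\Da\subseteq\Ea\subseteq\Da$.

For a rule $r$, let $r^+$ be the rule obtained by keeping the head and deleting all
body literals other than unnegated p-atoms. The deleted literals form the
\emph{guard} of $r$. For a valuation $t$ and $d\in\Ea$, let $d^t$ be $d$ if
$t\models d$, and $\comp{d}$ otherwise. We define the \emph{reduct} $P^t$ and its set
$M(t)$ of non-negative models as
\begin{align*}
  P^t  &=\{r^+\mid r\in P,\ t\text{ satisfies the guard of }r\}\cup\{d^t\mid d\in\Ea\},\\
  M(t) &=\{v\in\Nn\mid v\models P^t\},
\end{align*}
where each $d^t$ is read as a fact. All bodies in $P^t$ consist of p-atoms only.
For $v,t\in\Nn$, we have
\begin{align}
  v\models d^t\text{ for all }d\in\Ea &\quad\text{implies}\quad \ext{v}=\ext{t},\label{eq:ext}\\
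  v\leq_\Ea t &\quad\text{implies}\quad M(v)=M(t).\label{eq:same}
\end{align}
The first implication follows from (C). For the second, $v$ and $t$ satisfy the same
atoms of $\Pa\cup\Ea$. Guards mention no other atoms, so that $P^v=P^t$.

For example, take the program in~\eqref{eq:example} with $\Ea=\{x-y\leq-2\}$. Its
reduct for $t_1$ consists of the facts $x-y\leq-1$ and $y-x\leq1$. So $M(t_1)$
consists of all $v\in\Nn$ with $v(y)=v(x)+1$. Its $\subseteq$-minimal elements are
those that leave $p$ undefined, and its only $\sqsubseteq$-minimal element is $t_1$.

In general, the two translations differ on non-negative valuations only in the
order that they impose on $M(t)$.

\begin{lemma}\label{lem:reduct}
  Let $t$ be a valuation. Then,
  \begin{enumerate}
    \item $t$ is a $\Sigma_b$-stable model of $\tau_b(P,\Ea)$ iff $t$ is a
          $\sqsubseteq$-minimal element of $M(t)$, and
    \item $t$ is a non-negative stable model of $P$ wrt $\Ea$ iff $t$ is a
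          $\subseteq$-minimal element of $M(t)$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  We first show that, for $h,t\in\Nn$ with $h\sqsubseteq t$,
  \begin{equation}\label{eq:ht}
    \tuple{h,t}\models P\cup\sigma_b(\Ea)\quad\text{iff}\quad h,t\in M(t).
  \end{equation}
  By (C), $\tuple{h,t}\models d\vee\comp{d}$ iff both $h$ and $t$ satisfy $d^t$. We
  may assume this for all $d\in\Ea$, since otherwise both sides of~\eqref{eq:ht} are
  false. Then $\ext{h}=\ext{t}$ by~\eqref{eq:ext}.

  Consider $r\in P$. A literal of its guard holds in $\tuple{h,t}$ iff it holds in
  $t$: for negated literals by~\eqref{eq:neg}, and for unnegated dc-atoms because
  they belong to $\Ea$. So if $t$ violates the guard, then $\tuple{h,t}\models r$,
  and $r$ contributes nothing to $P^t$. Otherwise, $\tuple{h,t}\models r$ iff
  $\tuple{h,t}\models r^+$. With $A$ the set of body atoms of $r^+$ and $a$ its head,
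  the latter says that
  \[
    A\subseteq\dom{t}\text{ implies }t\models a,
    \qquad\text{and}\qquad
    A\subseteq\dom{h}\text{ implies }h\models a\text{ and }t\models a .
  \]
  As $\dom{h}\subseteq\dom{t}$, the final ``$t\models a$'' is redundant. What remains
  is $t\models r^+$ and $h\models r^+$. This proves~\eqref{eq:ht}.

  Since $\gamma$ expresses $h,t\in\Nn$, an \HTB-interpretation $\tuple{h,t}$
  satisfies $\tau_b(P,\Ea)$ iff $h,t\in M(t)$. This gives the first item.

  Both sides of the second item imply $t\in\Nn$. So let $t\in\Nn$ and $h\subseteq t$.
  Then $h\in\Nn$, $h\sqsubseteq t$, and $\tuple{h,t}\models\delta$. By (C) and (L),
  $\tuple{h,t}\models d\vee\comp{d}$ iff $\vars{d}\subseteq\dom{h}$, so that
  $\tuple{h,t}$ satisfies $\sigma_b(\Ea)$ iff it satisfies $\sigma_c(\Ea)$.
  By~\eqref{eq:ht}, $\tuple{h,t}\models\tau_c(P,\Ea)$ iff $h,t\in M(t)$. This gives
  the second item.
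\end{proof}

The key observation is that $\subseteq$-minimality in $M(t)$ depends only on the
domain of a model and not on its values.

\begin{lemma}\label{lem:domain}
  Let $t$ be a valuation and $v\in M(t)$.

  Then, $v$ is $\subseteq$-minimal in $M(t)$ iff $\dom{v}\subseteq\dom{h}$ for all
  $h\in M(t)$.
\end{lemma}

\begin{proof}
  The condition is sufficient, because a proper subset of $v$ has a strictly smaller
  domain. Conversely, let $v$ be $\subseteq$-minimal, let $h\in M(t)$, and let
  $w\in\Nn$ be the restriction of $v$ to $\dom{v}\cap\dom{h}$. Suppose that $w$
  satisfies the body of a rule of $P^t$. This body consists of p-atoms in $\dom{w}$,
  so both $v$ and $h$ satisfy it, and hence they satisfy the head $a$. Thus
  $a\neq\bot$, and (L) gives first $\vars{a}\subseteq\dom{w}$ and then $w\models a$.
  Therefore $w\in M(t)$. By minimality, $w=v$, that is, $\dom{v}\subseteq\dom{h}$.
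\end{proof}

\section{\clingodl-stable models in \HTB}\label{sec:main}

The correspondence now follows by comparing the two orders on $M(t)$.

\begin{theorem}\label{thm:main}
  Let $P$ be a program and let $B(P)\cap\Da\subseteq\Ea\subseteq\Da$.

  Then, $t$ is a \clingodl-stable model of $P$ wrt $\Ea$ iff $t$ is a
  $\Sigma_b$-stable model of $\tau_b(P,\Ea)$. In particular, the \clingodl-stable
  models of $P$ are the $\Sigma_b$-stable models of $\tau_b(P,B(P)\cap\Da)$.
\end{theorem}

\begin{proof}
  By Lemma~\ref{lem:reduct}(1), we have to show that $t$ is \clingodl-stable wrt
  $\Ea$ iff it is a $\sqsubseteq$-minimal element of $M(t)$. All stable models below
  are those of $P$ wrt $\Ea$.

  Let $t$ be a $\sqsubseteq$-minimal element of $M(t)$. Then it is also
  $\subseteq$-minimal, and so a non-negative stable model by
  Lemma~\ref{lem:reduct}(2). If $v\leq_\Ea t$ is a non-negative stable model, then
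  $v\in M(v)=M(t)$ by the same lemma and~\eqref{eq:same}. As $v\sqsubseteq t$, we get
  $v=t$.

  Conversely, let $t$ be \clingodl-stable wrt $\Ea$. By Lemmas~\ref{lem:reduct}(2)
  and~\ref{lem:domain}, $t$ belongs to $M(t)$ and has the least domain there. Let
  $h\in M(t)$ with $h\sqsubseteq t$. Then $\dom{h}=\dom{t}$, and $\ext{h}=\ext{t}$
  by~\eqref{eq:ext}. Hence $h\leq_\Ea t$, and $M(h)=M(t)$ by~\eqref{eq:same}. So $h$
  belongs to $M(h)$ and has the least domain there. By the same two lemmas, $h$ is a
  non-negative stable model. Since $t$ is $\leq_\Ea$-minimal among these, $h=t$.
\end{proof}

\paragraph{External atoms.}
The last sentence of Theorem~\ref{thm:main} is Theorem~2 of~\cite{source}. The wording
there only calls $\Ea\subseteq\Da$ a set of external atoms. We read it with the
convention $\Ea=B(P)\cap\Da$ from Section~4 of that paper, which is also built into its
definition of \clingodl-stable models. With an arbitrary $\Ea$ in the translation, the
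statement would be false, as two examples show.

First, $\Ea$ cannot in general be enlarged on one side only. The empty valuation is a
\clingodl-stable model of the empty program, but it violates $\sigma_b(\{x-y\leq0\})$.
This is why Theorem~\ref{thm:main} uses the same set on both sides.

Second, the assumption $B(P)\cap\Da\subseteq\Ea$ cannot be dropped. Let $P$ be the
program in~\eqref{eq:example}. As observed in~\cite{source} in the discussion of founded
models, $t_2$ is not a $\Sigma_b$-stable model of $\tau_b(P,\emptyset)$; indeed,
$\tuple{t_1,t_2}$ satisfies this theory. Yet $t_2$ is \clingodl-stable wrt both
$B(P)\cap\Da$ and $\emptyset$. It is stable because any $h\subseteq t_2$ with
$\tuple{h,t_2}\models P$ must define $x$ and $y$, and then $p$. The only other
non-negative $v\sqsubseteq t_2$ with the same domain that satisfies the fact is
$t_1\cup\{(p,\true)\}$, and this is not stable, as $\tuple{t_1,v}$ shows.

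\paragraph{Linear constraints.}
The proofs use no property of dc-atoms other than (L) and (C). Hence
Theorem~\ref{thm:main} holds with the same proof if $\Da$ consists of all integer linear
constraints $\sum_i k_ix_i\leq k$, with complements $\sum_i(-k_i)x_i\leq-k-1$, each being
satisfied only if all its variables have integer values. The reduct may then have several
$\sqsubseteq$-minimal models, as for the single fact $-x-y\leq-1$. So the correspondence
does not depend on the existence of least solutions.

\section{Conclusion}\label{sec:conclusion}

When all constraints in rule bodies are external, the translations into \HTC\ and \HTB\
share one reduct on non-negative valuations. Stability in \HTC\ amounts to having the
least domain among the non-negative models of this reduct, a property that is unaffected
by lowering values within them. For this reason, minimizing first the domain and then the
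values, as in the semantics of \clingodl, has the same outcome as minimizing both at once
in \HTB.

\end{document}
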